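# The Penalized Maximum Likelihood Estimate of $f(0+)$ in a Mixture of Exponentials: Optimal Rates and a Universal Limit Law

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $f$ be a mixture of exponential densities whose rates have an unknown distribution $G$, so that $f(0+)$ is the mean rate. Let $\hat f_n$ maximize the log likelihood minus $n\alpha g(0+)$ over all such mixtures $g$. Suppose that $G$ has a finite moment of order $p>1$ and a finite moment of some negative order, that $n\alpha\to\infty$, and that $\alpha=O(n^{-p/(2p-1)})$. It is shown that $n\alpha\{\hat f_n(0+)-f(0+)\}$ then has a limiting distribution which does not depend on $G$. The largest permitted $\alpha$ gives the minimax rate under bounds on these moments. The Laplace transform of the limit is found in terms of the real zeros of a Gaussian power series. Its mean is $1/(2\pi)$ and its variance is $1/8-1/(2\pi)+1/\pi^2$.

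*Key words and phrases:* Completely monotone density, mixture model, nonparametric maximum likelihood, Pfaffian, random power series, spiking.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a completely monotone density

$$f(x)=\int_0^\infty te^{-tx}\,dG(t),\qquad x>0,\tag{1}$$

where $G$ is an unknown distribution on $(0,\infty)$. The quantity to be estimated is $f_0=f(0+)=\int t\,dG$. It is assumed throughout that

$$f_0<\infty\quad\text{and}\quad\int t^{-\kappa}\,dG(t)<\infty\ \text{ for some }\kappa>0.\tag{2}$$

The nonparametric maximum likelihood estimator of $G$ is consistent (Jewell (1982)), but its mean is not, because the fitted density has a spike at the origin. Woodroofe and Sun (1993), hereafter WS, met this difficulty with non-increasing densities and removed it by subtracting $n\alpha g(0+)$ from the log likelihood of $g$. A mixture (1) always has a nonzero slope at the origin, so their limit theorem gives at best the rate $n^{-1/3}$ here. At that rate their limit depends on the unknown slope.

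In this paper the same penalty is applied within the class (1). Let $\hat f_n$ denote the resulting estimator. If $\int t^p\,dG<\infty$ for some $p>1$, $n\alpha\to\infty$, and $\alpha=O(n^{-p/(2p-1)})$, then

$$n\alpha\{\hat f_n(0+)-f_0\}\Rightarrow S,\tag{3}$$

where the distribution of $S$ is the same for every such $G$, discrete or continuous. The largest permitted $\alpha$ gives the rate $n^{-(p-1)/(2p-1)}$, which is minimax under moment bounds. If $G$ has an exponential moment, then (3) holds at the rate $n^{-1/2}$ times a power of $\log n$.

The limit can be identified. Let $z_1,z_2,\dots$ be the zeros in $(0,1)$ of a power series whose coefficients are independent standard normal variables. Then

$$Ee^{-\theta S}=E\prod_j\Big\{1+(2\theta+\theta^2)\frac{1-z_j}{1+z_j}\Big\}^{-1/2},\qquad\theta\ge0.\tag{4}$$

Under the conditions of (3), this gives confidence intervals for $f_0$ in which no nuisance parameter has to be estimated.

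Examples and earlier work are discussed in Section 2, and the estimator is described in Section 3. Its rate of convergence is found in Section 4 and its asymptotic distribution in Section 5. Formula (4) is proved in Section 6.

## 2. Why the Problem Matters

**Example 1.** Suppose that each machine in a fleet breaks down according to a stationary Poisson process, with a rate drawn from $G$. The time since the last breakdown of a machine then has density (1), and $f_0$ is the expected number of breakdowns per machine per unit time. This is a heterogeneous version of the reboot example in WS.

**Example 2.** In the frailty model for durations with a constant baseline hazard, the observed durations have density (1), and $f_0$ is the mean frailty. Heckman and Singer (1984) proposed leaving the frailty distribution unrestricted and estimating it by maximum likelihood.

For monotone densities, estimation at the origin was developed further by Sun and Woodroofe (1996), Kulikov and Lopuhaä (2006), and Balabdaoui, Jankowski, Pavlides, Seregin and Wellner (2011). Balabdaoui (2007) treats convex densities. In those classes the estimators are splines, and their asymptotic analysis uses the local structure near the knots.

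A mixture of exponentials has no knots, and every component affects every $x$. Balabdaoui and Wellner (2007) remarked on the absence of pointwise limit theory for maximum likelihood with smooth mixing kernels, singling out the exponential kernel. Chan, Ling, Tang and Yam (2022) give a rough global rate for this model. Wang and Lindsay (2005) use a related penalty for Poisson mixtures. No published limit theorem for the estimator studied here appears to be available.

The rate in (3) can also be reached by local polynomials of suitable order, since $p$ moments give $f$ smoothness of order $p-1$. The contribution here is the limit theory for the likelihood estimator. Its main tool is the identity $t/(t+u)+u/(t+u)=1$. Because of it, multiplying the likelihood equations by the rate $t$ isolates the value at the origin, and this takes the place of localization by knots.

## 3. The Penalized Estimator

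Let $\mathcal M$ be the class of functions (1) in which $G$ may be any distribution on $[0,\infty)$. An atom at zero makes the density defective. Let $\hat f_n$ be any maximizer over $\mathcal M$ of

$$\ell_\alpha(g)=\sum_{i=1}^n\log g(X_i)-n\alpha g(0+),$$

and let $\hat G$ be its mixing distribution. A maximizer exists by compactness, because a rate above $1/\min X_i$ is inferior to that value. Let $F_n$ and $F$ be the empirical and true distribution functions. Differentiation toward a point mass gives

$$\int\frac{te^{-tx}}{\hat f_n(x)}\,dF_n(x)\le\gamma+\alpha t,\qquad t\ge0,\tag{5}$$

where $\gamma=1-\alpha\hat f_n(0+)$, with equality on the support of $\hat G$. In particular, $\hat G$ has no atom at zero if $\gamma>0$.

Write $\hbar^2(g,f)=\int(\sqrt g-\sqrt f)^2dx$. The first lemma is a standard bracketing argument; compare Wong and Shen (1995) and Gao, Li and Wellner (2010).

**Lemma 1.** *There is a constant $C$ such that, with probability tending to one,*

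$$n\hbar^2(\hat f_n,f)+n\alpha\{\hat f_n(0+)-f_0\}\le C\log^3n.\tag{6}$$

**Proof.** By (2), there is a $B$ such that all observations lie in $J=[n^{-B},n^B]$ with probability tending to one. Each $g\in\mathcal M$ is analytic in the right half plane, where $|g(z)|\le1/\operatorname{Re}z$. Cover $J$ by $O(\log n)$ intervals $[y,2y]$. On each, truncate the Taylor series about $3y/2$ after $O(\log n)$ terms and round the coefficients. This produces a set $\mathcal B$ of at most $\exp(C\log^3n)$ non-negative functions, vanishing off $J$, such that every $g$ has a $u\in\mathcal B$ with $g\le u\le g+n^{-B-2}$ on $J$. For this $u$, $\int\sqrt{uf}\le\int\sqrt{gf}+1/n$.

By Markov's inequality, with probability at least $1-1/n$,

$$\sum_i\log\frac uf(X_i)\le2n\log\int\sqrt{uf}+2\log(n|\mathcal B|)\quad\text{for all }u\in\mathcal B.$$

Since $\log x\le x-1$ and $\int g\le1$, it follows that $\sum_i\log(g/f)(X_i)\le-n\hbar^2(g,f)+C\log^3n$ for all $g\in\mathcal M$. Now use $\ell_\alpha(\hat f_n)\ge\ell_\alpha(f)$. ∎

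Fix $x^*>0$ with $f(2x^*)\ge3f_0/4$.

**Lemma 2.** *If $\alpha\to0$, then $\hbar(\hat f_n,f)\to0$ and $\gamma\to1$ in probability, $P\{\hat f_n(x^*)\ge f_0/2\}\to1$, and $\hat f_n(0+)=O_p(1)$.*

**Proof.** The first two assertions follow on dividing (6) by $n$. The third follows from the first, since both densities are monotone.

For the last, let $\varrho=-\hat f_n'/\hat f_n$, which is non-increasing because $\hat f_n$ is log convex. Integrating the equality in (5) against $t\,d\hat G$ gives $\gamma\hat f_n(0+)\le\int\varrho\,dF_n$. Let $\Delta=\sup_xF_n(x)/x$, which is $O_p(1)$. Then

$$\int\varrho\,dF_n\le\Delta\int_0^{x^*}\varrho\,dx+\varrho(x^*)\le\Big(\Delta+\frac1{x^*}\Big)\log\frac{\hat f_n(0+)}{\hat f_n(x^*)}.$$

So $\hat f_n(0+)$ is at most a stochastically bounded multiple of $\log\{2\hat f_n(0+)/f_0\}$, and the assertion follows. ∎

## 4. The Rate of Convergence at 0+

In this section and the next it is required that

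$$n\alpha\to\infty\quad\text{and}\quad n\alpha^2\log^{50}n\to0.\tag{7}$$

The exponent 50 has not been optimized. The spike has width of order $h=nf_0\alpha^2$. Let $\mu_n$ be the image of the measure $n\alpha t\,dG(t)$ under $t\mapsto ht$. For a fixed integer $m\ge1$, put

$$\bar\mu_n(dt)=\min(1,t)^m\,1\{t\ge\log^{-50}n\}\,\mu_n(dt).\tag{8}$$

This measures the part of $G$ that is fast enough to compete with the spike.

**Theorem 1.** *If (7) holds and the total masses of the $\bar\mu_n$ are bounded for some $m$, then $\hat f_n(0+)-f_0=O_p(1/(n\alpha))$.*

The proof needs some notation and two lemmas. A change of scale alters neither $\mu_n$ nor $n\alpha\{\hat f_n(0+)-f_0\}$, so it may be supposed that $f_0=1$. Write $A=n\alpha$, $\lambda=\log n$, and $e_t(x)=e^{-tx}$. Let $\|\cdot\|$ and $\|\cdot\|_X$ be the norms of $L^2(0,\infty)$ and $L^2(0,X)$. Call a quantity *negligible* if it is $O_p(n^{-j})$ for every $j$.

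**Rescaling.** Define $\hat\mu_n$ from $\hat G$ as $\mu_n$ was defined from $G$, with the same $h$. Let

$$\delta(x)=A\{\hat f_n(hx)-f(hx)\}=\int e_t(x)\,d(\hat\mu_n-\mu_n)(t),$$

$$W_n(x)=\frac{F_n(hx)-F(hx)}{\alpha},\qquad w(x)=\frac1{\hat f_n(hx)}.$$

Let $\rho$ be the signed measure

$$\rho(dx)=\alpha^{-1}w(x)\,dF_n(hx)-A\gamma\,dx=w\,dW_n-w\delta\,dx+h\hat f_n(0+)\,dx.$$

Then (5) becomes

$$\hat D(t):=\int_0^\infty e_t\,d\rho-1\le0,\qquad t>0,\tag{9}$$

with equality on the support of $\hat\mu_n$. Applying (9) at $t/2$ shows that, for every $R>0$,

$$\int_R^\infty e_t\,d|\rho|\le e^{-tR/2}(1+4A/t).\tag{10}$$

**Removal of the slow rates.** For $\tau>0$, let $T_\tau\phi(x)=\tau\int_0^\infty e^{-\tau y}\phi(x+y)\,dy$. Then

$$(I-T_\tau)e_t=\frac t{t+\tau}\,e_t.$$

If $u=T_\tau\phi$, then $\phi=u-u'/\tau$ and $\|\phi\|^2=\|u\|^2+\|\phi-u\|^2+u(0)^2/\tau$. So $I-T_\tau$ is a contraction of $L^2$. Also $\sup|T_\tau\phi|\le\sqrt\tau\,\|\phi\|$, and telescoping gives

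$$\sup\Big|\phi-\prod_j(I-T_{\tau_j})\phi\Big|\le\|\phi\|\sum_j\sqrt{\tau_j}.\tag{11}$$

Put

$$\psi(t)=\Big(\frac t{t+\lambda^{-40}}\Big)^{\lceil\lambda\rceil},\qquad v=(I-T_{\lambda^{-40}})^{\lceil\lambda\rceil}\delta=\int e_t\,\psi(t)\,d(\hat\mu_n-\mu_n),$$

and let $R=\lambda^{43}$. Both $\psi(t)$ and $\psi(t)/t$ are uniformly negligible for $t\le\lambda^{-41}$, and $e^{-tR/2}$ is uniformly negligible for larger $t$. The total masses of $\mu_n$ and $\hat\mu_n$ are $O_p(n)$. It follows that

$$\int\min(1,t)^m\psi\,d\mu_n=O(1),\qquad\int\psi(t)\,e^{-tR/2}(1+4A/t)\,d(\hat\mu_n+\mu_n)\ \text{ is negligible}.\tag{12}$$

**Lemma 3.** *With probability tending to one, $\|v\|\le\lambda^2$, $\sup|\delta-v|\le2\lambda^{-17}$, and on $[0,R]$*

$$\rho(dx)=w\,dW_n-wv\,dx+r\,dx,\qquad|r|\le\lambda^{-16},\tag{13}$$

*where $w$ is non-decreasing and $1/\hat f_n(0+)\le w\le2$.*

**Proof.** By (12), $(I-T_1)^mv\ge-C$. So (11) gives $\delta(0)\ge-C-(m+1)\|\delta\|$. By Lemma 2 and (6),

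$$\|\delta\|^2=n\int(\hat f_n-f)^2\le O_p(1)\,n\hbar^2(\hat f_n,f)\le O_p(1)\,(\lambda^3+\|\delta\|).$$

Thus $\|\delta\|=O_p(\lambda^{3/2})$. The first two assertions follow from the contraction property and (11). The rest follows from Lemma 2, since $h\lambda^{50}\to0$. ∎

The next lemma converts bounds in $L^2$ into pointwise bounds. The *size* of a function on an interval means its supremum norm plus its total variation.

**Lemma 4.** *Let $v=\int e_t\,d(\nu_+-\nu_-)$, where $\nu_\pm$ are finite measures and $\int\min(1,t)^md\nu_-\le C_0$. Suppose that $K\ge1$ and $\|v\|_X\le KX^{1/8}$ for all $X\ge1$. Then, with $C$ depending only on $m$ and $C_0$,*

$$|v^{(j)}(x)|\le CKx^{-j-5/16},\qquad x\ge1,\quad j=0,1,2.\tag{14}$$

*Moreover $\int t^me^{-t}d\nu_+\le CK$. If $v_+=\int_{t>1}e_t\,d\nu_+$, then $v-v_+$ has size at most $CK$ on $[0,1]$.*

**Proof.** Let $k=40(m+1)$. Suppose that $g^{(k)}\ge0$ on $[-1,1]$. Integrating $g^{(k)}$ against a smooth bump function bounds $\int_{-1/2}^{1/2}g^{(k)}$ by $C\|g\|_{L^2[-1,1]}$. Taylor's formula and the equivalence of norms on polynomials then give $|g^{(j)}(0)|\le C\|g\|_{L^2[-1,1]}$ for all $j<k$.

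Now let $x\ge1$ and $l=x^{39/40}/2$. For $|y-x|\le l$,

$$v^{(k)}(y)\ge-\int t^ke^{-ty}d\nu_-\ge-Cx^{m-k}.$$

Since $l^kx^{m-k}\le1/x$, the preceding paragraph applies to $g(s)=v(x+ls)+Cs^k/x$. It gives $|v^{(j)}(x)|\le CKl^{-j-1/2}x^{1/8}$ for $j<k$, and this implies (14).

Taking $x=1$ and $j=m$ gives $\int t^me^{-t}d\nu_+\le CK$. Let $v_1=\int_{t\le1}e_t\,d(\nu_+-\nu_-)$. Then $|v_1^{(m)}|\le CK$ on $[0,1]$. For $j\le m$, $v_1^{(j)}(1)$ differs from $v^{(j)}(1)$ by at most $CK$. So $v_1$ has size at most $CK$ on $[0,1]$, by Taylor's formula. Finally, $v_1+v_+-v$ is monotone and bounded by $C_0$. ∎

**Proof of Theorem 1.** Let

$$K=\max\Big\{1,\ \sup_{X\ge1}X^{-1/8}\|v\|_X\Big\}.$$

This is finite, and Lemma 4 applies with $\nu_+=\psi\hat\mu_n$ and $\nu_-=\psi\mu_n$. The plan is to show that $K^2\le CK$.

Doob's inequality gives $E\sup_{y\le x}W_n(y)^2\le8x$ for $x\le2R$ and large $n$. So there are constants $Z$ and $x_0\in(0,1)$ for which, with probability as near one as desired,

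$$\hat f_n(0+)\le Z,\qquad\sup_{y\le x_0}|W_n(y)|\le\tfrac18,\qquad\sup_{y\le x}|W_n(y)|\le Zx^{9/16}\quad(1\le x\le R).\tag{15}$$

Work on this event, and let constants depend on $Z$ and $x_0$.

Fix $1\le X\le\lambda^{16}$. Put $u=T_{1/X}v$ and

$$\phi=v-u=-Xu'=\int e_t\,\frac{t\,\psi(t)}{t+1/X}\,d(\hat\mu_n-\mu_n).$$

By (9), the integral of $\hat D$ against the signed measure in this display is non-negative. That is, $\phi(0)\le\int\phi\,d\rho$. The part of the last integral beyond $R$ is negligible, by (10) and (12). So (13) gives

$$\phi(0)+\int_0^R\phi vw\,dx\le\int_0^R\phi w\,dW_n+\lambda^{-16}\int_0^R|\phi|\,dx+1.\tag{16}$$

*The right side of (16).* From (14) and the two expressions $\phi=v-u$ and $\phi=-Xu'$,

$$|\phi^{(j)}(x)|\le CKx^{-j-5/16}\min(1,X/x),\qquad x\ge1,\quad j=0,1.$$

On $[0,1]$ we have $|u|\le\|v\|_1+\sup_{y\ge1}|v(y)|\le CK$ and $|u'|\le|v|+|u|$. Hence $\phi-v_+$ has size at most $CK$ there. It follows that $\int_0^R|\phi|\le CKX$, so the second term on the right of (16) is at most $CK$.

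The first term is estimated by integration by parts, using (15) and the monotonicity of $w$. An interval $[y,2y]\cap[1,R]$ contributes at most $CKy^{1/4}\min(1,X/y)$, and the sum over dyadic $y$ is at most $CKX^{1/4}$. On $[0,1]$, the function $\phi-v_+$ contributes at most $CK$. Since $v_+$ is non-negative and non-increasing, it contributes at most

$$4v_+(0)\sup_{y\le x_0}|W_n(y)|+Cv_+(x_0)\le\tfrac12v_+(0)+CK,$$

where $v_+(x_0)\le x_0^{-1/2}\|v_+\|_1\le CK$ has been used.

*The left side of (16).* First, $\phi(0)\ge v_+(0)-CK$. Next, $\phi v=\phi^2-Xuu'$ and $w$ is non-decreasing, so that

$$\int_0^R\phi vw\,dx\ge w(0)\Big\{\|\phi\|_X^2+\tfrac12Xu(0)^2\Big\}-Xu(R)^2.$$

The last term is negligible, by (12). On $[0,X]$, $|u|\le|u(0)|+X^{-1/2}\|\phi\|_X$. So the expression in braces is at least a positive constant times $\|v\|_X^2$.

These estimates show that

$$v_+(0)+\|v\|_X^2\le CKX^{1/4},\qquad1\le X\le\lambda^{16}.$$

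For larger $X$, $\|v\|_X\le\lambda^2\le X^{1/8}$. Therefore $K^2\le CK$. Thus $K$, $v_+(0)$, and hence $\sup|v|$ and $\sup|\delta|$, are all $O_p(1)$. The theorem is the assertion that $\delta(0)=O_p(1)$. ∎

**Corollary 1.** *Let $p>1$, $\kappa>0$, $M>2$, and let $\mathcal G$ consist of all $G$ with $\int(t^p+t^{-\kappa})\,dG\le M$. If $\alpha=cn^{-p/(2p-1)}$ with $c>0$, then $n^{(p-1)/(2p-1)}\{\hat f_n(0+)-f_0\}$ is $O_p(1)$ uniformly over $\mathcal G$. For no estimator is the corresponding quantity $o_p(1)$ uniformly over $\mathcal G$.*

**Proof.** The preceding proofs depend on $G$ only through $f_0$, $x^*$, the constant $B$ of Lemma 1, and the mass of $\bar\mu_n$. The first three are controlled uniformly over $\mathcal G$. If $m\ge p-1$, the last is at most $n\alpha h^{p-1}M=O(1)$.

For the lower bound, let $T=n^{1/(2p-1)}$ and $\epsilon=(M-2)T^{-p}$. Compare the point mass at 1 with the distribution obtained by moving mass $\epsilon$ from 1 to $T$. Both lie in $\mathcal G$. The chi-squared divergence between the two densities is at most $\epsilon^2T=O(1/n)$, so they cannot be distinguished consistently. Their values of $f_0$ differ by $\epsilon(T-1)$, which is of order $n^{-(p-1)/(2p-1)}$. ∎

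**Corollary 2.** *If $\alpha\to0$, then $\hat f_n(0+)$ is consistent if and only if $n\alpha\to\infty$.*

**Proof.** Suppose that $n\alpha\to\infty$. Choose $\alpha'\le\alpha$ so that $n\alpha'\to\infty$ slowly enough for Theorem 1 to apply with $m=1$. This is possible because $\int\min(1,ht)\,t\,dG\to0$ as $h\to0$. Adding the optimality inequalities for two penalties shows that $\hat f_n(0+)$ is non-increasing in the penalty. Hence $\hat f_n(0+)\le f_0+o_p(1)$. The reverse inequality follows from Lemma 2 and monotonicity.

Conversely, let $x_k$ be the $k$th smallest observation. Setting $t=1/x_k$ in (5) gives $\hat f_n(0+)\ge k/\{e(nx_k+n\alpha)\}$. For every fixed $k$, $P\{nx_k\le1\}$ has a positive limit. So consistency fails along any subsequence on which $n\alpha$ is bounded. ∎

## 5. Asymptotic Distributions

Let $W$ be a standard Brownian motion, and let

$$Y(t)=\int_0^\infty e^{-tx}\,dW(x)=t\int_0^\infty e^{-tx}W(x)\,dx.$$

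The covariance of $Y(s)$ and $Y(t)$ is $1/(s+t)$. Almost surely, $Y(t)\to0$ as $t\to\infty$ and $tY(t)\to0$ as $t\to0$.

Let $\mu$ be a measure on $(0,\infty)$ with $\int\min(1,t)^md\mu<\infty$. A *solution* for $(W,\mu)$ is a pair $(d,\nu)$ with the following properties.

(a) The function $d$ is continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, and $|d(x)|+x|d'(x)|=O(x^{-1/4})$ as $x\to\infty$.

(b) The measure $\nu$ on $(0,\infty)$ has bounded support, $\int t^md\nu<\infty$, and for all $\tau>0$,
$$(I-T_\tau)^md=\int\Big(\frac t{t+\tau}\Big)^me_t\,d(\nu-\mu).$$

(c) The function $D(t)=Y(t)-1-\int_0^\infty e^{-tx}d(x)\,dx$ is non-positive on $(0,\infty)$ and vanishes on the support of $\nu$.

If $\mu=0$, then letting $\tau\to0$ in (b) shows that $d=\int e_t\,d\nu$ and that $d(0)$ is the total mass of $\nu$. Condition (c) is then the optimality condition for fitting a completely monotone function to white noise by least squares, with a penalty on its value at zero.

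**Lemma 5.** *All solutions for $(W,\mu)$ have the same value of $d(0)$.*

**Proof.** Let $(d_1,\nu_1)$ and $(d_2,\nu_2)$ be solutions, and let $g=d_1-d_2$ and $\Psi=(I-T_\tau)^m$. By (b) and (c),

$$\int_0^\infty(\Psi g)'g\,dx=\int t\Big(\frac t{t+\tau}\Big)^m(D_1-D_2)\,d(\nu_1-\nu_2)\ge0.$$

Since the $\nu_i$ have bounded support, $\Psi g$ is smooth up to zero. Also $g-\Psi g$ has a bounded derivative. With (a), this gives $|g'(x)|\le C(1+x)^{-5/4}$. So $(\Psi g)'=\Psi(g')$ obeys a similar bound, uniformly in $\tau$, and converges to $g'$ as $\tau\to0$. By dominated convergence, $0\le\int g'g=-g(0)^2/2$. ∎

**Theorem 2.** *Suppose that (7) holds and that, for some $m$, the finite measures $\bar\mu_n$ converge weakly on $(0,\infty)$ to $\min(1,t)^m\mu(dt)$. Then a solution $(d,\nu)$ for $(W,\mu)$ exists almost surely, and*

$$n\alpha\{\hat f_n(0+)-f_0\}\Rightarrow S_\mu:=d(0).$$

**Proof.** The argument is by compactness and uniqueness, a strategy used for convex densities by Groeneboom, Jongbloed and Wellner (2001).

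Since $h\to0$ and $nh\to\infty$, $W_n\Rightarrow W$ locally uniformly. The sample is a function of $W_n$. So, by Skorokhod's representation, along a subsequence of any given subsequence it may be supposed that the following hold almost surely: $W_n\to W$ locally uniformly; $K$, $v_+(0)$ and the smallest $Z$ permitted by (15) remain bounded; and the conclusions of Lemma 3 hold for all large $n$. Fix such a sample point. Further subsequences may depend on it.

By Lemma 4 and Helly's theorem, $v$ converges boundedly along a further subsequence to a function $d$ which has the decay required in (a). Since $\delta$ is bounded and $A\to\infty$, $w\to1$ locally uniformly. By (10), (13), (15) and integration by parts, $\hat D\to D$ uniformly on $[s,\infty)$ for every $s>0$. In particular, $D\le0$. Since $D(t)\to-1$ as $t\to\infty$, the measures $\hat\mu_n$ are eventually supported in a fixed interval $(0,b]$.

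By Lemma 4, the measures $\min(1,t)^m\psi\hat\mu_n$ have bounded mass. Along a further subsequence they converge weakly on $[0,b]$. Write the limit as $\min(1,t)^m\nu(dt)$ on $(0,b]$, plus an atom of mass $a$ at zero. Every positive point in the support of $\nu$ is a limit of zeros of $\hat D$, so (c) holds.

The measures $\min(1,t)^m\psi\mu_n$ converge weakly to $\min(1,t)^m\mu(dt)$, because $\psi$ is negligible below $\lambda^{-41}$ and tends to one uniformly on each $[s,\infty)$. Hence, for every $x\ge0$,

$$(I-T_\tau)^mv(x)\to\int\Big(\frac t{t+\tau}\Big)^me^{-tx}\,d(\nu-\mu)+a\tau^{-m}.$$

The terms $T_\tau^jv(x)$ with $j\ge1$ converge to $T_\tau^jd(x)$ by dominated convergence. It follows that $d$ has the smoothness required in (a), including continuity at zero. Letting $x\to\infty$ shows that $a=0$, so (b) holds.

Thus $(d,\nu)$ is a solution, and $\delta(0)=v(0)+o(1)\to d(0)$. By Lemma 5, this limit is a function of $W$ alone and does not depend on the subsequences chosen. The graph of that function is an analytic set, so the function is universally measurable. The theorem follows. ∎

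Write $S$ for $S_\mu$ when $\mu=0$.

**Corollary 3.** *Relation (3) holds if $n\alpha\to\infty$ and either*

*(i) $\int t^p\,dG<\infty$ for some $p>1$, and $\alpha=O(n^{-p/(2p-1)})$; or*

*(ii) $\int e^{\epsilon t}\,dG<\infty$ for some $\epsilon>0$, and $\alpha=O(n^{-1/2}\log^{-26}n)$.*

**Proof.** Condition (7) holds in both cases. In case (i), take $m>p-1$. The mass of $\bar\mu_n$ is at most

$$n\alpha h^{p-1}\int\frac{\min(1,ht)^m}{(ht)^{p-1}}\,t^p\,dG(t).$$

The first factor is bounded, and the integral tends to zero by dominated convergence. In case (ii), the mass is at most $n\int_{t\ge c\log^2n}t\,dG$ for some $c>0$, and this tends to zero. ∎

**Remark 1.** Theorem 2 also covers the borderline case in which $1-G(t)\sim bt^{-p}$ as $t\to\infty$, with $p>1$, and $\alpha=cn^{-p/(2p-1)}$. Its hypothesis then holds with $m>p-1$ and $\mu(dt)=pb\,c^{2p-1}f_0^{p-1}t^{-p}dt$. This is the counterpart of Theorem 4 of WS with a nonzero drift.

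## 6. The Distribution of S

The Laguerre expansion of white noise gives

$$Y(t)=\frac{\sqrt2}{1+t}\sum_{k\ge0}N_k\Big(\frac{t-1}{t+1}\Big)^k,$$

with independent standard normal $N_k$. So (4) is equivalent to the following theorem.

**Theorem 3.** *Let $\zeta_1,\zeta_2,\dots$ be the zeros of $Y$ in $(1,\infty)$. Then, for $\theta\ge0$,*

$$Ee^{-\theta S}=E\prod_j\Big(1+\frac{2\theta+\theta^2}{\zeta_j}\Big)^{-1/2}.$$

The proof first restricts the rates to a grid. The Laplace transform then becomes a product over an auxiliary point process, and that process is shown to converge to $\{\sqrt{\zeta_j}\}$.

Let $t_1>\dots>t_N$ be grids with $t_1\to\infty$, $t_N\to0$ and $\max_it_i/t_{i+1}\to1$. Let $\nu_N$ minimize

$$\tfrac12\iint\frac{d\nu(s)\,d\nu(t)}{s+t}-\int(Y-1)\,d\nu$$

over non-negative measures on the grid, and let $S_N$ be its mass. Then $D_N(t)=Y(t)-1-\int(t+u)^{-1}d\nu_N(u)$ is non-positive on the grid and vanishes on the support of $\nu_N$.

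**Lemma 6.** *$S_N\to S$ almost surely.*

**Proof.** Let $(d,\nu)$ be a solution for $(W,0)$. By symmetrization,

$$\tfrac12(S-S_N)^2=\iint\frac t{t+u}\,d(\nu-\nu_N)(t)\,d(\nu-\nu_N)(u)=\int tD_N\,d\nu+\int tD\,d\nu_N\le\int tD_N\,d\nu.$$

Now $tD_N(t)\le tY(t)$, which is bounded on the support of $\nu$. So the $S_N$ are bounded, and the $D_N$ are equicontinuous on compact subsets of $(0,\infty)$. Hence $\limsup D_N(t)\le0$ for every $t$, and Fatou's lemma completes the proof. ∎

The calculation on a grid rests on the following property, which is verified by computing the conditional mean and covariance:

$$\text{given }Y(u)=c,\text{ the process }Y(t)-c\text{ is distributed as }\frac{t-u}{t+u}\{Y(t)-c\}.\tag{17}$$

For $c=0$ this is Lemma 4.2 of Matsumoto and Shirai (2013), and its complex analogue was used by Peres and Virág (2005). The penalty of WS subtracts a constant from $Y$, which is why the property survives here.

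For $I\subset\{1,\dots,N\}$, let $\epsilon_j(I)=(-1)^{\#\{i\in I:\,i<j\}}$, and define

$$a_c(I)=P\big\{\epsilon_i(I)(Y(t_i)-c)>0\ \text{ for all }i\in I\big\},$$

$$b_c(I)=P\big\{\epsilon_j(I)(Y(t_j)-c)<0\ \text{ for all }j\notin I\big\}.$$

**Lemma 7.** *With $s=2\theta+\theta^2$,*

$$Ee^{-\theta S_N}=\sum_Ib_1(I)\,a_{1+\theta}(I)\exp\Big(s\sum_{i\in I}t_i\Big).$$

**Proof.** Fix $I$. Let $\Sigma$ be the matrix with entries $1/(t_i+t_j)$ for $i,j\in I$, and let $\boldsymbol\nu=\Sigma^{-1}(Y(t_i)-1)_{i\in I}$. The support of $\nu_N$ is indexed by $I$ exactly when $\boldsymbol\nu>0$ and the residuals

$$Y(t_j)-1-\sum_{i\in I}\frac{\nu_i}{t_i+t_j},\qquad j\notin I,$$

are non-positive. These residuals are independent of $\boldsymbol\nu$. By repeated use of (17), they are jointly distributed as $B(t_j)\{Y(t_j)-1\}$, where $B(t)=\prod_{i\in I}(t-t_i)/(t+t_i)$. The sign of $B(t_j)$ is $\epsilon_j(I)$, so the condition on the residuals has probability $b_1(I)$.

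Partial fractions give $B(t)=1-\sum_{i\in I}\beta_i/(t+t_i)$, where $\beta_i=1/B'(t_i)$ has sign $\epsilon_i(I)$. Evaluating $B$ and its divided differences at the $t_i$, and expanding $B$ at infinity, one obtains

$$\Sigma^{-1}\mathbf 1=\beta,\qquad\Sigma^{-1}=\operatorname{diag}(\beta)\,\Sigma\operatorname{diag}(\beta),\qquad\sum_{i\in I}\beta_i=2\sum_{i\in I}t_i.$$

Thus, for any $c$, the vector $\Sigma^{-1}(Y(t_i)-c)_{i\in I}$ is distributed as $(\beta_i\{Y(t_i)-c\})_{i\in I}$, and it is positive with probability $a_c(I)$. Its density at $x$ is a constant, free of $c$, times

$$\exp\Big(-\tfrac12x'\Sigma x-c\,\mathbf 1'x-c^2\sum_{i\in I}t_i\Big).$$

Comparison of $c=1$ with $c=1+\theta$ gives the lemma. ∎

**An auxiliary point process.** Work in the exterior algebra with anticommuting generators $\xi_1,\dots,\xi_N$. Let $\xi_I$ be the product of the $\xi_i$, $i\in I$, in increasing order. Let $p_i(y)=\sqrt{t_i/\pi}\,e^{-t_iy^2}$ be the density of $Y(t_i)$, and put

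$$\eta(y)=\sum_ip_i(y)\xi_i,\qquad U(y,y')=\sum_{k\ge0}\int_{y<y_1<\dots<y_k<y'}\eta(y_1)\cdots\eta(y_k)\,dy_1\cdots dy_k.$$

Then $U(y,y')U(y',y'')=U(y,y'')$ and $-\partial_yU=\eta(y)U$. The square of a linear form is zero. So differentiation in $y$ verifies that

$$U(y,y')=(1+L)e^{Q},\qquad L=\int_y^{y'}\eta(x)\,dx,\tag{18}$$

where $Q=\int_{y<y_1<y_2<y'}\eta(y_1)\eta(y_2)\,dy_1dy_2$ is of degree two and therefore central.

Now differentiate $a_c$ and $b_c$ in $c$, and apply (17) on each boundary face $Y(t_j)=c$. The conditioning reverses the signs at indices greater than $j$, so that

$$-\partial_ca_c(I)=\sum_{j\in I}\epsilon_j(I)p_j(c)\,a_c(I\setminus j),\qquad\partial_cb_c(I)=\sum_{j\notin I}\epsilon_j(I)p_j(c)\,b_c(I\cup j).$$

Since $a_\infty(I)=0$ for non-empty $I$, the first equation gives

$$\sum_Ia_c(I)\xi_I=U(c,\infty).\tag{19}$$

Let $\Gamma_c$ be the linear functional with $\Gamma_c(\xi_I)=b_c(I)$. The second equation says that $(\partial_c\Gamma_c)(\chi)=\Gamma_c(\eta(c)\chi)$ for every element $\chi$. Hence $\Gamma_c(U(c,\infty)\chi)$ is constant in $c$:

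$$\Gamma_c(U(c,\infty)\chi)=\Gamma_\infty(\chi).\tag{20}$$

For $1<y_1<\dots<y_k$,

$$\Gamma_1(\eta(y_1)\cdots\eta(y_k))=\sum_{|I|=k}b_1(I)\det[p_i(y_j)]_{i\in I,\,j\le k}.$$

This is non-negative, by the total positivity of the exponential kernel. By (20) with $\chi=1$, the integrals of these functions sum to one. They are therefore the densities of the ordered points of a finite point process $\mathcal V_N$ on $(1,\infty)$.

Insert (19) in Lemma 7, and in each integral substitute $y^2-s$ for $y^2$. The substitution absorbs the exponential factor and moves the lower limit from $1+\theta$ to $1$. Its Jacobian gives

$$Ee^{-\theta S_N}=E\prod_{y\in\mathcal V_N}(1+s/y^2)^{-1/2}.\tag{21}$$

**Proof of Theorem 3.** Let $\Lambda(y)=\int_y^\infty\eta(x)\,dx$. Its coefficients $\Lambda_i(y)=P\{Y(t_i)>y\}$ increase with $i$. Note that $\Gamma_\infty(\xi_I)=1$ if $I$ is a disjoint union of pairs $\{i,i+1\}$ and possibly the singleton $\{N\}$, and that $\Gamma_\infty(\xi_I)=0$ otherwise.

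*Step 1: parities.* Let $1\le y_1<\dots<y_k<y_{k+1}=\infty$. Write $U(y_j,y_{j+1})=(1+L_j)e^{Q_j}$, whose odd part is $L_je^{Q_j}$. The probability that $\mathcal V_N$ has an odd number of points in each interval $(y_j,y_{j+1})$ is

$$\Gamma_1\Big(U(1,y_1)\prod_jL_je^{Q_j}\Big)=\Gamma_1\big(U(1,\infty)L_1\cdots L_k\big)=\Gamma_\infty\big(\Lambda(y_1)\cdots\Lambda(y_k)\big).\tag{22}$$

The first equality uses $L_jL_1\cdots L_k=0$. The second uses (20) and $L_j=\Lambda(y_j)-\Lambda(y_{j+1})$.

Recall the minor summation formula (Ishikawa and Wakayama (1995)): if $H$ is skew symmetric and $M$ has an even number $k$ of rows, then $\sum_{|I|=k}\operatorname{Pf}(H_I)\det M_I=\operatorname{Pf}(MHM')$. Apply it with $H_{i,i+1}=1$ and all other entries above the diagonal zero. When $k$ is odd, first adjoin an index $N+1$. It follows that (22) is the Pfaffian with entries $\Gamma_\infty(\Lambda(y_i)\Lambda(y_j))$, $i<j$, bordered by the entries $\Lambda_N(y_j)$ when $k$ is odd.

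As $N\to\infty$, the border entries tend to $1/2$. For $y<y'$,

$$\Gamma_\infty(\Lambda(y)\Lambda(y'))=\sum_i\{\Lambda_i(y)\Lambda_{i+1}(y')-\Lambda_{i+1}(y)\Lambda_i(y')\}.$$

This is a Riemann–Stieltjes sum. With $N_1,N_2$ independent standard normal variables, its limit is

$$\tfrac12P\Big\{\frac{|N_1|}y>\frac{|N_2|}{y'}\Big\}-\tfrac14=\frac1\pi\arctan\frac{y'}y-\frac14=\frac1{2\pi}\arccos\frac{2yy'}{y^2+y'^2}.$$

The last expression equals $P\{Y(y^2)<0<Y(y'^2)\}$.

Now apply (18) and (19) with $c=0$ to the grid $y_k^2>\dots>y_1^2$. They show that

$$P\{Y(y_k^2)>0,\ Y(y_{k-1}^2)<0,\ \dots\}$$

is the Pfaffian with exactly these limiting entries, listed in reverse order. Reversing the order does not change it. (Compare Theorem 2.6 of Matsumoto and Shirai (2013).)

The probabilities of such alternating patterns, over all subsets of the points, determine the law of a vector of signs. Indeed, the indicator of the pattern on a subset is a polynomial whose leading term is a nonzero multiple of the product of the signs in that subset. So the parity of the number of points of $\mathcal V_N$ above $y$ converges in finite dimensional distributions to $1\{Y(y^2)>0\}$.

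*Step 2: intensities.* By (18), $\eta(y)U(y,\infty)=U(y,\infty)\{\eta(y)+2\eta(y)\Lambda(y)\}$. So, by (20), the intensity of $\mathcal V_N$ is

$$r_N(y)=\Gamma_1\big(U(1,y)\eta(y)U(y,\infty)\big)=\Gamma_\infty\big(\eta(y)+2\eta(y)\Lambda(y)\big).$$

Summation by parts gives, with the argument $y$ suppressed,

$$r_N=p_N(1-2\Lambda_N)+2p_1\Lambda_1+2\sum_i(p_i+p_{i+1})(\Lambda_{i+1}-\Lambda_i).$$

Here $yp_i(y)=x\varphi(x)$, where $x=y\sqrt{2t_i}$ and $\varphi$ is the standard normal density. Thus $yr_N(y)$ is uniformly bounded and converges to $4\int_0^\infty x\varphi(x)^2dx=1/\pi$.

By Rice's formula, the zeros of $Y$ have intensity $1/(2\pi\zeta)$. So the limit $1/(\pi y)$ is also the intensity of $\{\sqrt{\zeta_j}\}$.

*Step 3: the limit in (21).* For both point processes, the points above $M$ contribute $O(M^{-2})$ to the expected logarithm of the product. Divide $(1,M]$ into short intervals, and replace the count in each by its parity. By Steps 1 and 2, the expected number of points lost from $\mathcal V_N$ converges to the expected number lost from $\{\sqrt{\zeta_j}\}$. The latter tends to zero with the mesh, since the zeros are simple and have finite intensity. The parities converge jointly by Step 1. So the right side of (21) converges to the right side in the theorem, and Lemma 6 completes the proof. ∎

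**Corollary 4.** *$S>0$ almost surely, and*

$$ES=\frac1{2\pi},\qquad\operatorname{Var}S=\frac18-\frac1{2\pi}+\frac1{\pi^2}.$$

**Proof.** The process $\sqrt{2e^r}\,Y(e^r)$ is stationary and ergodic, so $Y$ has a zero in $(1,\infty)$ almost surely. Letting $\theta\to\infty$ in Theorem 3 gives $P\{S=0\}=0$.

Let $V=\sum_j1/\zeta_j$. Then $EV=1/(2\pi)$ and $E\sum_j\zeta_j^{-2}=1/(4\pi)$. Expansion to second order in $\theta$ gives $ES=EV$ and

$$ES^2=EV^2+2E\sum_j\zeta_j^{-2}-EV=EV^2.$$

The normalized pair correlation of the points $\log\zeta_j$ at distance $r$ is $1+\vartheta\sin\vartheta\cos\vartheta-\sin^2\vartheta$, where $\sin\vartheta=\operatorname{sech}(r/2)$ and $0<\vartheta\le\pi/2$ (Matsumoto and Shirai (2013), proof of Corollary 2.2). Since $e^{-r}=\tan^2(\vartheta/2)$,

$$\operatorname{Var}V=\frac1{4\pi}+\frac1{2\pi^2}\int_0^{\pi/2}\tan^2\frac\vartheta2\,(\vartheta\cos\vartheta-\sin\vartheta)\,d\vartheta.$$

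The integral equals $\pi^2/4-3\pi/2+2$. ∎

**Remark 2.** In the flat case of WS (their Remark 4), the analogue of $S$ is exponential with mean $1/2$ and variance $1/4$. Complete monotonicity divides the mean by $\pi$ and reduces the variance to about $.067$.

**Remark 3.** Under the conditions of Corollary 3, let $s_1<s_2$ be continuity points of the law of $S$. The interval

$$\Big[\hat f_n(0+)-\frac{s_2}{n\alpha},\ \hat f_n(0+)-\frac{s_1}{n\alpha}\Big]$$

covers $f_0$ with limiting probability $P\{s_1\le S\le s_2\}$. By Corollary 4 and Cantelli's inequality, the choice $s_1=0$, $s_2=1.29$ has asymptotic coverage at least $.95$. These statements are for fixed $G$ and deterministic $\alpha$. Choosing $\alpha$ from the data is not treated here.

## References

Balabdaoui, F. (2007). Consistent estimation of a convex density at the origin. *Math. Methods Statist.* **16**, 77–95.

Balabdaoui, F., Jankowski, H., Pavlides, M., Seregin, A. and Wellner, J. A. (2011). On the Grenander estimator at zero. *Statist. Sinica* **21**, 873–899.

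Balabdaoui, F. and Wellner, J. A. (2007). Estimation of a $k$-monotone density: limit distribution theory and the spline connection. *Ann. Statist.* **35**, 2536–2564.

Chan, K. C. G., Ling, H. K., Tang, C.-F. and Yam, S. C. P. (2022). Likelihood-based spacings goodness-of-fit statistics for univariate shape-constrained densities. arXiv:2211.13272.

Gao, F., Li, W. V. and Wellner, J. A. (2010). How many Laplace transforms of probability measures are there? *Proc. Amer. Math. Soc.* **138**, 4331–4344.

Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* **29**, 1653–1698.

Heckman, J. and Singer, B. (1984). A method for minimizing the impact of distributional assumptions in econometric models for duration data. *Econometrica* **52**, 271–320.

Ishikawa, M. and Wakayama, M. (1995). Minor summation formula of Pfaffians. *Linear and Multilinear Algebra* **39**, 285–305.

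Jewell, N. P. (1982). Mixtures of exponential distributions. *Ann. Statist.* **10**, 479–484.

Kulikov, V. N. and Lopuhaä, H. P. (2006). The behavior of the NPMLE of a decreasing density near the boundaries of the support. *Ann. Statist.* **34**, 742–768.

Matsumoto, S. and Shirai, T. (2013). Correlation functions for zeros of a Gaussian power series and Pfaffians. *Electron. J. Probab.* **18**, no. 49.

Peres, Y. and Virág, B. (2005). Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process. *Acta Math.* **194**, 1–35.

Sun, J. and Woodroofe, M. (1996). Adaptive smoothing for a penalized NPMLE of a non-increasing density. *J. Statist. Plann. Inference* **52**, 143–159.

Wang, J.-P. and Lindsay, B. G. (2005). A penalized nonparametric maximum likelihood approach to species richness estimation. *J. Amer. Statist. Assoc.* **100**, 942–959.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**, 339–362.

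Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statist. Sinica* **3**, 501–515.
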